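# The matrix Witsenhausen counterexample in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear and lattice strategies are within a constant factor of optimal for Witsenhausen's counterexample when all gains and weights are multiples of the identity. This paper allows them to be matrices. We define an explicit quantity $\omega(\theta)$ from eigenvalues and a determinant. For every nondegenerate two-stage LQG team with two controllers, it gives the number of bits that a variable-length side link must carry for cost $\theta$ to be attainable, up to a constant factor in cost and a constant number of bits. For the matrix Witsenhausen problem we remove the extra bits, and so determine the optimal cost within a constant factor, in two cases. The first allows arbitrary sensor and terminal-cost matrices, with initial covariance proportional to the inverse control weight. The second allows arbitrary diagonal matrices. All constants depend only on the dimension. The strategies quantize at many scales, and lattice quantization loses an unbounded factor already in dimension three. As a special case, the scalar problem with a rate-limited external channel is solved within a universal constant at all rates.

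## I. Introduction

Witsenhausen [1] showed that two controllers with different information can beat every linear law, even with linear dynamics, quadratic cost and Gaussian noise (LQG). The first controller moves the state so that the second can estimate it. Mitter and Sahai [2] showed that the gain from such signaling can be unbounded. Grover, Park and Sahai [3] then proved that linear and lattice strategies come within a constant factor of the optimum, for every vector length and all parameter values.

Their problem is very symmetric: every matrix in it is a multiple of the identity. They asked for more realistic versions, as a basis for provably good nonlinear controllers in larger systems. Later work sharpened the picture for the symmetric problem [4], [5] and treated a scalar infinite-horizon problem [6]. We know of no approximation guarantee for general matrices. Even adding a side channel to the scalar problem, as Martins did [7], causes difficulty. For a noiseless link, Grover and Sahai [8] obtained a constant factor at each fixed rate, but the ratio of their bounds diverges with the rate.

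Matrices bring a new obstacle. Errors of very different sizes coexist, and a large error must be made much less likely than a small one. Meanwhile, cheap directions of the state can serve as a channel for expensive ones. A lattice has one minimum distance, and the sphere-packing bound of [3] uses one test noise variance. We need a whole range of each.

Our results are expressed through one quantity $\omega(\theta)$, defined in Section II.

- Sections III and IV treat every nondegenerate two-stage team. Suppose the first controller may also send an integer of mean at most $L$. Cost $\theta$ requires $L\ge c\,\omega(\theta)$, and $L=C\max\{1,\omega(\theta)\}$ suffices for cost $C\theta$.
- Section V gives a constant-factor result with no extra bits, for the two classes in the abstract. For other matrices it gives an explicit additive error, which is negligible when the initial uncertainty is large in every direction.
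- Section VI shows that lattices do not suffice, and that the extra bits cannot be dropped for general teams.

The constants depend on the dimension, so we do not recover the uniformity in vector length of [3]. They are uniform in all matrix entries.

To see what the formula gives, take the scalar counterexample with parameters $k,\sigma_0$ and a link of $R_{ex}$ bits. With $k_0=\min\{1,k\}$, its optimal cost is within a universal factor of
$$k_0^2\,4^{-R_{ex}}\min\{\sigma_0^2,\ 1+R_{ex}+\ln(1/k_0)\}.$$
This settles the question left open in [8].

Several ingredients are borrowed. The trade of a cost in rare noise against its probability comes from [3]. Approximation to within a constant number of bits, and the view of signals as stacks of digits, follow [9]. We use binning [10], [11], second-moment covering [12] and randomly shifted grids [13]. Unequal protection of digits appears in analog coding [14], [15]. What is new is the quantity $\omega$, the chained lower bound, and a layering whose total loss is bounded however many layers there are.

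## II. Notation and problem statement

Norms are Euclidean or operator norms, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive constants that depend only on the dimension, and on $\kappa$ where that parameter appears.

**Teams.** The team with matrices $(M,K)$ is the following.

- The first controller observes $X\sim\mathcal N(0,I_n)$ and chooses $U\in\mathbb R^p$. Put $V=(X,U)$ and $d=n+p$.
- The second controller observes $Y=MV+Z$, with independent $Z\sim\mathcal N(0,I)$, and chooses $\hat T$.
- The cost is $\bar J=\mathbb E\|U\|^2+\mathbb E\|KV-\hat T\|^2$.

Write $M=[H\ B]$ and $K=[F\ G]$. By projecting onto their ranges, we assume that $M$ and $K$ have at most $d$ rows.

This form is general. Suppose the first controller sees a linear function of a Gaussian vector $\xi$, and the second sees a linear function of $(\xi,U_1)$. Let the cost be a nonnegative quadratic form in $(\xi,U_1,U_2)$. Call the team *nondegenerate* if the form is positive definite in the controls and the second observation has nonsingular covariance given the first.

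Complete the square in $U_2$ and then in $U_1$, subtract from $U_1$ the resulting linear function of the first observation, and whiten. The part of $\xi$ hidden from the first controller is a linear function of $Z$ plus a term independent of $(X,Z)$. Substitute $Z=Y-MV$ and absorb the term in $Y$ into $\hat T$. The cost becomes $\bar J$ plus a nonnegative constant. State costs, costs on both inputs, and noisy observations at both controllers are therefore included.

**Links.** The first controller may also send a positive integer $W$ without noise. A *link with $L$ symbols* means $W\le L$, so $L=1$ means no link. A *variable-length link* requires only $\mathbb EW\le L$, and carries at most $\log_2(eL)$ bits.

**The matrix Witsenhausen problem.** Here $X_0\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, and
$$X_1=X_0+U_1,\qquad Y=M_0X_1+Z,\qquad X_2=X_1-U_2 .$$
The cost is $\mathbb E[U_1^TRU_1+X_2^TQX_2]$, with $R$ positive definite and $Q,\Sigma\succeq0$. Its infimum is $\bar J_{\min}$. Let $\nu_-$ and $\nu_+$ be the extreme eigenvalues of $R\Sigma$. We choose coordinates in which $R=I$. This is then the team with $B=M_0$, $G=Q^{1/2}$, $H=B\Sigma^{1/2}$ and $F=G\Sigma^{1/2}$.

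**The quantity $\omega$.** For $s\ge1$ let
$$\Lambda(s)=K(I+M^TM/s)^{-1}K^T,$$
with eigenvalues $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$. This is the error covariance for estimating $KV$ when $V$ is standard Gaussian and the noise has variance $s$. The matrix $\Lambda(s)$ is nondecreasing in $s$, and $\Lambda(s)/s$ is nonincreasing. Hence each nonzero $\lambda_i(s)e^{-s}$ is strictly decreasing. Define
$$h_i=\inf\{s\ge1:\lambda_i(s)\le e^s\}.$$
If $h_i>1$, then $\lambda_i(h_i)=e^{h_i}$. Now set
$$D(h)=\exp\Big(\tfrac12\sum_i(h_i-h)^+\Big),\qquad S(N,h)=\det\Big(I+\frac{B^TB}{N}+e^{-h}G^TG\Big)^{1/2},$$
$$\omega(M,K)=\max_{1\le h\le h_1}\frac{D(h)}{S(h,h)} .\tag{1}$$

Noise of squared size $h$ has probability exponentially small in $h$, so an error exponentially large in $h$ is affordable there. Informally, $D(h)$ counts the estimates that must be told apart at this level, and $S(h,h)$ counts the distinguishable control inputs.

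Measuring cost in units of $\theta$ replaces $(M,K)$ by $([H\ \sqrt\theta B],[F/\sqrt\theta\ \ G])$. We write $\omega(\theta)$ for (1) evaluated at this pair. All proofs take $\theta=1$.

We often use the following bound. For any orthogonal projection $\Pi$ and any vector $\Delta$,
$$\|\Pi K\Delta\|^2\le\|\Pi\Lambda(s)\Pi\|\,\big(\|\Delta\|^2+\|M\Delta\|^2/s\big).\tag{2}$$

**Lemma 1.** *Suppose a second pair has $\Lambda'\preceq\Lambda/t$ for some $t\ge1$, and $S'\ge S$. Then $\omega'\le\omega$. If $h_1'>1$, then $\omega'\le\omega/\sqrt t$.*

*Proof.* If $h_i'>1$, then $\lambda_i(h_i'+\ln t)\ge t\lambda_i'(h_i')=e^{h_i'+\ln t}$, so $h_i\ge h_i'+\ln t$. Thus $D'\le D$ on $[1,h_1']\subseteq[1,h_1]$, and $D'\le D/\sqrt t$ there if $h_1'>1$. ∎

In particular, $\omega(\theta)$ is nonincreasing in $\theta$.

## III. Multiscale quantization strategies

**Theorem 1.** *For every team and every $\theta>0$, there is a strategy with a variable-length link such that $\bar J\le C\theta$ and $\mathbb EW\le C\max\{1,\omega(\theta)\}$.*

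The strategies are built from a random codebook in $\mathcal B=\{(x,u):\|x\|\le1,\ \|u\|\le1\}$.

**Lemma 2.** *For every $(M,K)$ there is a random semialgebraic set $\mathcal C\subseteq\mathcal B$, taking finitely many values, with these properties.*

*(i) If $\mathcal C$ is nonempty, there is a Borel map $\hat v$ into $\mathcal C$ such that, for all $v\in\mathcal C$ and $y=Mv+z$,*
$$\|M\hat v(y)-y\|\le\|z\|+1,\qquad\|Kv-K\hat v(y)\|^2\le Ce^{\|z\|^2/4}.$$

*(ii) For every $\|x\|\le1$ and every measurable subset $\mathcal A$ of the unit ball of $\mathbb R^p$,*
$$\Pr\big(\exists u\in\mathcal A:(x,u)\in\mathcal C\big)\ge c\min\{1,\operatorname{vol}(\mathcal A)/\omega\}.$$

*Proof.* If $h_1=1$, take $\mathcal C=\mathcal B$. Then (ii) is trivial, and (2) gives inequality (6) below, from which (i) follows as there. So assume $h_1>1$.

*Bands and levels.* The numbers $h_i$ cut $[1,h_1]$ into at most $d$ *bands*. For a band $[\alpha,\beta]$, let $a$ be the number of indices with $h_i>\alpha$. Let $P$ project onto the top $a$ eigenvectors of $\Lambda(\alpha)$. The other eigenvalues are at most $e^\alpha$, so (2) gives
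$$\|(I-P)K\Delta\|^2\le e^\alpha\big(\|\Delta\|^2+\|M\Delta\|^2/\alpha\big).\tag{3}$$
Let $S_P$ denote $S$ with $G$ replaced by $PG$.

**Lemma 3.** *There are numbers $h_1=\eta_0>\eta_1>\dots>\eta_{\bar\ell}=1$, including all band endpoints, and $N_1\ge\dots\ge N_{\bar\ell}$, with the following properties. Assign level $\ell$ to the band $[\alpha,\beta]$ containing $[\eta_\ell,\eta_{\ell-1}]$, and let $P_\ell,a_\ell$ be that band's projection and rank. Then $\eta_{\ell-1}\le N_\ell\le\beta$, and*
$$\sum_\ell\sqrt{\eta_{\ell-1}/N_\ell}\le C,\qquad\sum_\ell\frac{D(\eta_\ell)}{S_{P_\ell}(N_\ell,\eta_\ell)}\le C\omega .\tag{4}$$

The proof is in Appendix A. The number of levels is unbounded, so the construction cannot afford a constant loss at each level.

*Construction.* Let $\delta_\ell$ be the largest power of two not exceeding $e^{\eta_\ell/2}$. Fix an orthonormal basis for the range of each $P$. Let $n_\ell(v)\in\mathbb Z^{a_\ell}$ consist of the integer parts of the coordinates of $P_\ell Kv/\delta_\ell$. Put $q_\ell=\delta_{\ell-1}/\delta_\ell$, multiplied by a large integer $C_2$ if $\ell$ is the first level of its band.

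Let $\tau_\ell$ be the least power of two that is at least $C_1\sqrt{N_\ell}$. Partition the observation space into cubes of side $\tau_\ell$. Shift all these grids by one uniformly random integer vector with coordinates in $[0,\tau_1)$, so that the partitions are nested. Give each level-$\ell$ cube an independent uniform label in $(\mathbb Z/q_\ell\mathbb Z)^{a_\ell}$.

A point $v\in\mathcal B$ belongs to $\mathcal C$ if two conditions hold at every level $\ell$.

- *Margin:* $Mv$ is at distance at least $8\sqrt{\eta_{\ell-1}}$ from the boundary of its cube.
- *Label:* $n_\ell(v)\bmod q_\ell$ equals the label of that cube.

For fixed $v$, some margin condition fails with probability at most $\sum_\ell17d\sqrt{\eta_{\ell-1}}/\tau_\ell$. By (4), we can choose $C_1$ to make this at most $1/2$. Given the shift, the label conditions through level $\ell$ hold with probability
$$\pi_\ell=\prod_{j\le\ell}q_j^{-a_j}\ge c/D(\eta_\ell).\tag{5}$$
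The inequality holds because the product telescopes within each band.

*Claim.* Suppose $v,v'\in\mathcal B$ share a level-$\ell$ cube, meaning that $Mv$ and $Mv'$ lie in it. If $n_j(v)\equiv n_j(v')\pmod{q_j}$ for all $j\le\ell$, then $n_j(v)=n_j(v')$ for all $j\le\ell$.

We use induction on $j$, with $\Delta=v-v'$. Inside a band, $n_{j-1}$ and the residue of $n_j$ determine $n_j$. Suppose instead that $j$ is the first level of $[\alpha,\beta]$. Then $\|M\Delta\|^2\le d\tau_j^2\le C\beta$. In the top band, (2) gives $\|K\Delta\|^2\le Ce^\beta$. In any other band the same bound follows from $n_{j-1}(v)=n_{j-1}(v')$ and from (3) for the preceding band, whose lower endpoint is $\beta$. So the coordinates of $n_j(v)-n_j(v')$ are at most $C\delta_{j-1}/\delta_j$ in absolute value. For large $C_2$ this is less than $q_j$, which proves the claim.

*Proof of (i).* Take $v,v'\in\mathcal C$ and put $t=\|M\Delta\|^2$. Let $\ell$ be the last level at which they share a cube, with $\ell=0$ if there is none. The claim and (3) give $\|K\Delta\|^2\le Ce^{\eta_\ell}(1+t)$. For $\ell=0$ this follows from (2). Either $\ell=\bar\ell$ and $\eta_\ell=1$, or the margin at level $\ell+1$ forces $t\ge64\eta_\ell$. Hence
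$$\|K(v-v')\|^2\le C\exp\big(\|M(v-v')\|^2/32\big).\tag{6}$$
Choose a finite subset of $\mathcal C$ whose image is a $1$-net of $M\mathcal C$, and let $\hat v(y)$ be a member with image nearest to $y$. Then $\|M\hat v-y\|\le\|z\|+1$. So $\|M(v-\hat v)\|^2\le8\|z\|^2+2$, and (6) gives (i).

*Proof of (ii).* Let $\Xi$ be the volume of $\{u\in\mathcal A:(x,u)\in\mathcal C\}$. Then $\mathbb E\Xi\ge\frac12\pi_{\bar\ell}\operatorname{vol}(\mathcal A)$.

Fix the shift. Suppose $(x,u)$ and $(x,u')$ share cubes exactly through level $\ell$. If $\ell=0$, both satisfy all label conditions with probability $\pi_{\bar\ell}^2$. If $\ell\ge1$, the probability is $\pi_{\bar\ell}^2/\pi_\ell$ when their residues agree through level $\ell$, and zero otherwise. When the residues agree, the claim gives
$$\|u-u'\|\le2,\qquad\|B(u-u')\|^2\le CN_\ell,\qquad\|P_\ell G(u-u')\|^2\le de^{\eta_\ell}.$$
For given $u$, such $u'$ fill a volume at most $C/S_{P_\ell}(N_\ell,\eta_\ell)$. By (4) and (5),
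$$\mathbb E\Xi^2\le\pi_{\bar\ell}^2\operatorname{vol}(\mathcal A)\big(\operatorname{vol}(\mathcal A)+C\omega\big).$$
Now use $\Pr(\Xi>0)\ge(\mathbb E\Xi)^2/\mathbb E\Xi^2$. ∎

*Proof of Theorem 1.* Put $L=\lceil\omega\rceil$. For each link value $i$, let $j=\lceil i/L\rceil$. Draw an independent codebook $\mathcal C_i$ for the pair $(jM,K)$. By Lemma 1, $\omega(jM,K)\le L$.

The first controller sends the least $i$ for which some $u$ has $(x,u)\in j\mathcal C_i$, and applies that $u$. The sets are semialgebraic, so this choice can be made Borel. The second controller outputs $jK\hat v(Y)$. By Lemma 2(i), the conditional cost is at most $Cj^2$.

By Lemma 2(ii), each codebook with $j\ge\|x\|$ succeeds with probability at least $c/L$. Hence
$$\Pr(W>tL)\le\Pr(\|X\|>t/2)+Ce^{-ct}.$$
So $\bar J+\mathbb EW/L\le C$ on average over the codebooks. Fix a realization that attains this. ∎

## IV. Lower bounds on the cost

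**Theorem 2.** *There is a constant $\kappa_0=\kappa_0(d)\ge1$ with the following property. If a strategy for a team has $\bar J\le\theta$ and $\mathbb EW\le L$, then $\omega(\theta)\le\kappa_0L$.*

*Proof.* For a decoder $g$ put $\phi(v)=\mathbb E\|Kv-g(Mv+Z)\|^2$. Let $f,f'$ be the densities of $Mv+Z$ and $Mv'+Z$. Le Cam's inequality [16, Lemma 2.3] gives
$$\int\min(f,f')\ge\tfrac12\Big(\int\sqrt{ff'}\Big)^2=\tfrac12e^{-\|M(v-v')\|^2/4}.$$
Integrating $\|K(v-v')\|^2\le2\|Kv-g\|^2+2\|Kv'-g\|^2$ against $\min(f,f')$ yields
$$\|K(v-v')\|^2\le4\big(\phi(v)+\phi(v')\big)e^{\|M(v-v')\|^2/4}.\tag{7}$$

By Markov's inequality, three bounds hold together with probability at least $1/4$: $\|X\|^2\le4n$, $W\le4L$, and the conditional cost given $X$ is at most $4$. So some value of $W$ is used on a set $\mathcal G$ of such states with $\operatorname{vol}(\mathcal G)\ge1/(16L)$. Let $\mathcal V=\{(x,u(x)):x\in\mathcal G\}$. Any two points of $\mathcal V$ satisfy (7) with $\phi\le4$.

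Fix $h\in[1,h_1]$. Let $h=s_0<\dots<s_r=h_1$ list those of the numbers $h$, $h_i$, $h_i/2$ that lie in $[h,h_1]$. Then $r\le2d$. Put $s_{r+1}=\infty$. Define the ellipsoids
$$E(N,s)=\{v:\|v\|^2+\|Mv\|^2/N+e^{-s}\|Kv\|^2\le1\},$$
and write $E_j=E(s_j,s_j)$ and $E_j'=E(s_j,s_{j+1})$. Let $\mathcal N_j$ be the least number of translates of $E_j$ that cover $\mathcal V$. Since $E_{r+1}$ is the unit ball, $\mathcal N_{r+1}\le C$.

Because $E_j'\subseteq E_{j+1}$, at most $3^d\operatorname{vol}(E_{j+1})/\operatorname{vol}(E_j')$ translates of $E_j'$ cover $E_{j+1}$. Two points of $\mathcal V$ in one such translate have $\|M\Delta\|^2\le4s_j$. By (7) they have $\|K\Delta\|^2\le32e^{s_j}$, so $\Delta\in6E_j$. Therefore
$$\mathcal N_j\operatorname{vol}(E_j)\le C\,\mathcal N_{j+1}\operatorname{vol}(E_{j+1})\,\frac{\operatorname{vol}(E_j)}{\operatorname{vol}(E_j')}.\tag{8}$$
Moreover,
$$\Big(\frac{\operatorname{vol}E_j'}{\operatorname{vol}E_j}\Big)^2=\prod_i\frac{1+e^{-s_j}\lambda_i(s_j)}{1+e^{-s_{j+1}}\lambda_i(s_j)},$$
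and every factor is at least $1$.

Suppose $h_i>s_j$. Then $h_i\ge s_{j+1}$ and $\lambda_i(s_j)\ge s_je^{h_i}/h_i$. If $s_j\ge h_i/2$, this is at least $e^{s_{j+1}}/2$. Otherwise $s_{j+1}\le h_i/2$, and it is at least $e^{h_i/2}\ge e^{s_{j+1}}$. In both cases the $i$th factor is at least $e^{s_{j+1}-s_j}/3$. Multiplying (8) over $j$ gives
$$\mathcal N_0\operatorname{vol}(E_0)\le C/D(h).$$

By the Schur complement formula, the projection of $E_0$ onto the $x$-coordinates has volume $C\operatorname{vol}(E_0)S(h,h)$. Some $\mathcal N_0$ translates of this projection cover $\mathcal G$. Thus $1/(16L)\le CS(h,h)/D(h)$ for every $h\in[1,h_1]$. ∎

## V. Multiscale strategies attain within a constant factor of the optimal cost

**Theorem 3 (Constant-factor optimality).** *Consider the matrix Witsenhausen problem with a link of $L\ge1$ symbols, and let*
$$\Theta=\inf\{\theta>0:\omega(\theta)\le\kappa_0L\}.$$
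*Then $\Theta\le\bar J_{\min}\le C\Theta$ in each of the following cases:*

*(a) $\Sigma$ is a multiple of $R^{-1}$, with $M_0$, $Q$ and $L$ arbitrary;*

*(b) $\Sigma,R,M_0,Q$ are arbitrary diagonal matrices, and $L=1$.*

*For arbitrary matrices, $\Theta\le\bar J_{\min}$, and every $\theta>\Theta$ satisfies*
$$\bar J_{\min}\le C\theta+C\nu_+\exp\big(-c(\nu_-/\theta)^{1/8}\big).\tag{9}$$
*The upper bounds remain true with $\kappa_0$ replaced by any $\kappa\ge1$.*

*Remark.* By (9), the constant factor also holds for arbitrary matrices whenever $\nu_-\ge C\Theta\ln^8(e\nu_+/\nu_-)$. Case (b) includes a Gaussian side channel whose input power is charged in the cost: take a coordinate with $\Sigma_{ii}=Q_{ii}=0$.

The proof sends the extra bits of Theorem 1 through the plant. The following lemma, proved in Appendix B, says when this is possible.

**Lemma 4.** *Consider the matrix Witsenhausen problem with a link of $L$ symbols. Let $b=\|B\|$ and $2\le\rho_*\le e^{h_1/2}$. Suppose that every power of two $\rho\in[2,\rho_*]$ satisfies*

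*(A) $\min\{1,\sqrt{h_1}/(\rho b)\}\le\kappa L/\rho$, and*

*(B) $\omega([rH\ \ \rho B],[rF/\rho\ \ G])\le\kappa L/\sqrt\rho$ for some $r\in[\sqrt\rho,\rho]$.*

*Then $\bar J_{\min}\le C+C\min\{e^{2h_1},\nu_+\}\exp(-c\rho_*^{1/4})$.*

*Proof of Theorem 3.* The lower bound is Theorem 2. For the upper bounds, assume $\omega\le\kappa L$ at $\theta=1$. In this problem
$$\Lambda(s)=G\big((\Sigma+I)^{-1}+B^TB/s\big)^{-1}G^T.$$
Zero input with linear estimation costs at most $Ce^{h_1}$. Zero-forcing, $U_1=-X_0$, costs at most $m\nu_+$.

*Proof of (9) and (a).* The two linear strategies suffice if $h_1<2$ or $\nu_-<4$. Otherwise put $\rho_*=\min\{\sqrt{\nu_-},e^{h_1/2}\}$.

To verify (A), let
$$y^2=\tfrac12\min\{\nu_-,h_1/b^2\},\qquad y_0=\min\{y,e^{(h_1-1)/2}\}.$$
We claim that $L\ge cy_0$, and may assume $y_0\ge1$. Since $(\Sigma+I)^{-1}+B^TB/h_1\preceq y^{-2}I$, we have $e^{h_1}\ge y^2\|G\|^2$. Take $h=h_1-2\ln y_0\ge1$. Then $e^{-h}\|G\|^2\le1$. Also $h_1/h\le1+2\ln y\le y^2$, so $b^2/h\le1/2$. Hence $S(h,h)\le C$, while $D(h)\ge y_0$. This proves the claim. Thus $L\ge c\min\{\rho_*,\sqrt{h_1}/b\}$, which gives (A) with a larger $\kappa$.

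To verify (B), take $r=\sqrt\rho$. The rescaled pair has $S'\ge S$. In its $\Lambda'$, the matrix $\Sigma+I$ becomes $\rho\Sigma+\rho^2I\preceq2\rho\Sigma$, and there is an overall factor $\rho^{-2}$. So $\Lambda'\preceq(2/\rho)\Lambda$. If $h_1'>1$, Lemma 1 gives (B). If $h_1'=1$, then $\omega'\le(1+\rho^2b^2)^{-1/2}$, and (A) gives (B).

Now apply Lemma 4. If $\rho_*=e^{h_1/2}$, its bound is at most $C$. Otherwise its bound is (9). When $\nu_+=\nu_-$, the last term of (9) is at most $C\theta$, which proves (a).

*Proof of (b).* The state consists of $m$ scalar plants. Plant $i$ has variance $\nu_i$, sensor gain $b_i$ and weight $g_i^2$. Let $\hat h_i$ be its own level, defined from its eigenvalue $g_i^2/(1/(1+\nu_i)+b_i^2/s)$. Then $D(h)/S(h,h)=\prod_i\omega_i(h)$, where
$$\omega_i(h)^{-2}=e^{-(\hat h_i-h)^+}\big(1+b_i^2/h+e^{-h}g_i^2\big).$$
For $h<\hat h_i$ this equals
$$e^{h-\hat h_i}\Big(1+\frac{b_i^2}{h}\Big)+\frac1{1+\nu_i}+\frac{b_i^2}{\hat h_i}.\tag{10}$$
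For $h\ge\hat h_i$ we have $e^{-h}g_i^2\le1+b_i^2/h$. Since $e^h/h$ is increasing, in both cases
$$\frac{b_i^2}{\max\{h,\hat h_i\}}\le\omega_i(h)^{-2}\le2+\frac{2b_i^2}{\max\{h,\hat h_i\}}.\tag{11}$$

Fix $A>16^m\kappa^2$. Zero-force and discard every plant with $\nu_i\le A$ and $b_i^2\le\hat h_i$. This costs at most $mA$. By (11), the remaining system has $\omega\le2^m\kappa$. From now on, $h_1$ and $b$ refer to that system. If $h_1\le2\ln A$, zero input suffices.

Otherwise we claim $b^2\ge h_1/A$. If not, the plant with $\hat h_i=h_1$ has $\nu_i>A$, since it was not discarded. At $h=h_1-\ln A$, formula (10) gives $\omega_i^{-2}\le4/A$ for this plant. By (11), $\omega_j^{-2}\le4$ for the others. So $\omega^2\ge A/4^m$, a contradiction.

This gives (A). Now replace $M$ by $\rho M$. No $\omega_i(h)$ or $\hat h_i$ increases. By (11), the factor of the plant with the largest sensor gain is multiplied by at most $C/\rho$, for every $h\le h_1$. So (B) holds with $r=\rho$. Lemma 4 with $\rho_*=e^{h_1/2}$ completes the proof. ∎

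**Corollary 1.** *Consider the scalar counterexample with initial variance $\sigma_0^2$, unit noise variance, cost $k^2U_1^2+X_2^2$ and a link of $L$ symbols. With $k_0=\min\{1,k\}$, its optimal cost is within a universal factor of*
$$k_0^2L^{-2}\min\{\sigma_0^2,\ \ln(eL/k_0)\}.$$

The calculation is in Appendix C.

## VI. Discussion and conclusions

The strategies above are more elaborate than those of [3], and lattice quantization cannot replace them.

**Proposition 1.** *Let $m=3$, $\Sigma=b^4I$, $R=I$, $Q=\operatorname{diag}(1,0,0)$ and $M_0=\operatorname{diag}(0,b,b)$, with no link and $b$ large. Then $\bar J_{\min}\le C$. Every strategy that moves the state to the nearest point of a lattice costs at least $c(\ln b)^{1/3}$, whatever the lattice and the decoder.*

The proof is in Appendix D.

For general teams, the extra bits in Theorem 1 cannot be dropped. Take
$$Y=g^2X+Z,\qquad KV=fX+gU,\qquad f=g^3/\sqrt{\ln g},$$
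with $g$ large. The control does not affect $Y$, so linear laws are optimal without a link [17]. They cost $f^2/(1+g^2+g^4)\sim g^2/\ln g$. On the other hand, $\lambda_1(s)\le g^2(1+s/\ln g)$. This gives $h_1\le2\ln g+C$ and hence $\omega(1)\le C$. By Theorem 1, a bounded number of bits reduces the cost to a constant.

Three questions remain open. The first is a constant-factor formula for every team with no link, which by this example needs more information than $\omega$. The second is whether a refinement of $\omega$ gives constants independent of the dimension. The third is an efficient construction, since our codebooks are random.

## Appendix A. Proof of Lemma 3

Fix a band $[\alpha,\beta]$. For $h$ in it, $e^{\alpha-h}\le\alpha/h$. So (3) gives $e^{-h}G^T(I-P)G\preceq I+B^TB/h$, and hence $S(h,h)\le2^{p/2}S_P(h,h)$.

By the Cauchy–Binet formula,
$$S_P(N,h)^2=\sum_{0\le i,j\le p}c_{ij}N^{-i}e^{-jh},\qquad c_{ij}\ge0 .$$
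On the band, $D(h)^2$ is a constant times $e^{-ah}$. For $c_{ij}>0$ put
$$f_{ij}(N,h)=D(h)^2N^ie^{jh}/c_{ij}=\text{const}\cdot N^ie^{(j-a)h}.$$
Each $f_{ij}$ is an upper bound on $D^2/S_P^2$. For every $h$ in the band, some $(i,j)$ has $f_{ij}(h,h)\le C\omega^2$.

The function $\ln f_{ij}(h,h)$ is concave. So the set where this inequality holds is a union of at most two closed intervals. The band therefore splits into at most $C$ intervals $[\alpha',\beta']$, on each of which one pair $(i,j)$ works throughout.

If $j\ge a$, use a single level, with $\eta=\alpha'$ and $N=\beta'$. Then $f_{ij}(\beta',\alpha')\le f_{ij}(\beta',\beta')\le C\omega^2$. This level adds $1$ to the first sum in (4).

If $j<a$, use one level for each integer $t\ge0$ with $2^t\alpha'<\beta'$, taking
$$\eta=2^t\alpha',\qquad N=\min\{\beta',\,2\cdot4^t\alpha'\}.$$
The preceding level has height $\min\{\beta',2^{t+1}\alpha'\}\le N$. The term in the first sum of (4) is at most $2^{-t/2}+(2^{t+1}\alpha'/\beta')^{1/2}$, and these terms sum to at most $C$. Since $a-j\ge1$ and $\alpha'\ge1$,
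$$f_{ij}(N,\eta)\le C\omega^2(2\cdot4^t)^pe^{-(2^t-1)}.$$
The square roots sum to at most $C\omega$.

In both cases $N\in[\alpha',\beta']$, so the $N_\ell$ are monotone. Summing over the boundedly many intervals proves (4). ∎

## Appendix B. Proof of Lemma 4

*Slots.* Choose a unit vector $\mathbf e$ with $\|B^T\mathbf e\|=b$, and put $w=4\sqrt{h_1}$. For link symbol $i$, divide the observation space into slabs according to $\langle\mathbf e,y\rangle$. The slabs have width $3w$ and centers $(i-1)w+3w\mathbb Z$. The middle third of a slab is its *core*. A *slot* is a symbol together with one of its slabs. The slot of symbol $1$ centered at the origin is reserved.

Independently, each other slot receives scale $\rho=2^j\le\rho_*$ with probability $1/(2j^2)$, and otherwise stays empty. A slot of scale $\rho$ draws a codebook from Lemma 2 for the pair in (B). Its points are rescaled by $(x,u)\mapsto(rx,\rho u)$.

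*Decoder.* In the slot of $(W,y)$, compute $\hat v(y)$, and output $K\hat v$ if $\|M\hat v-y\|\le w+1$. In the reserved slot, output $0$ if $\|y\|\le w$. In all other cases output $Kv'$, where $v'$ minimizes $\|v'\|^2+\|y-Mv'\|^2$.

All codewords have squared norm at most $2e^{h_1}$. So (2) shows that, for every $v$ and $y=Mv+z$, the squared error is at most
$$Ce^{2h_1}(1+\|v\|^2+\|z\|^2).\tag{12}$$

*Encoder.* Use the smallest scale $\rho$ at which some slot has a codeword $v=(x,u)$ with $Mv$ in its core. If $\|z\|<w$, the observation stays in that slot, and Lemma 2(i) bounds the squared error by $C\rho^2e^{\|z\|^2/4}$. By (12), the event $\|Z\|\ge w$ contributes at most $Ce^{3h_1-w^2/4}\le C$. The conditional cost is therefore at most $C\rho^2$.

*Failure probability.* Fix $\rho=2^j$ and $\|x\|^2\le\rho$. For each unreserved slot, let $\mathcal A$ be the set of $u$ in the unit ball for which $Hx+\rho Bu$ lies in the core. By (A),
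$$\operatorname{vol}(\mathcal A)\le C\min\{1,w/(\rho b)\}\le CL/\rho .$$

For $\rho\ge C$, these volumes sum to at least $cL$. When $L\ge4$, this is because the cores of any three consecutive symbols cover the space. When $L\le3$, (A) makes $\rho b/w$ large, so the unreserved cores of symbol $1$ capture at least a quarter of the ball.

By Lemma 2(ii) and (B), the probabilities that the individual slots succeed at scale $\rho$ sum to at least $c\sqrt\rho/j^2$. The slots are independent, and $\Pr(\|X\|^2>\rho)\le Ce^{-\rho/4}$. So scale $\rho$ fails with probability at most $C\exp(-c\rho^{1/4})$. Summing over $\rho$, successful encodings contribute at most $C$ to the expected cost.

*Fallback.* All scales fail with probability at most $C\exp(-c\rho_*^{1/4})$. In that event, there are two options. Zero input costs at most $Ce^{2h_1}(1+\|X\|^2)$, by (12). Zero-forcing with symbol $1$ costs at most $\nu_+\|X\|^2+C$, by (12) with $v=0$ and the rule in the reserved slot. Use the option with the smaller of $e^{2h_1}$ and $\nu_+$, and apply the Cauchy–Schwarz inequality. Finally, fix a realization of the slots that is no worse than average. ∎

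## Appendix C. Proof of Corollary 1

Put $\gamma=\ln(eL/k_0)$ and $\theta_0=k_0^2L^{-2}\min\{\sigma_0^2,\gamma\}$. At budget $\theta$ the plant has $b^2=\theta/k^2$ and $g^2=1/k^2$. Its eigenvalue is $\mu(s)/\theta$, where
$$\frac1{\mu(s)}=\frac1{\sigma_0^2+\theta/k^2}+\frac1s .$$
Suppose $h_1>1$, and write $\mu=\mu(h_1)$. Expression (10) is smallest at $h=1$, which gives
$$\omega^{-2}=(\theta/\mu)\big(e+e\theta/k^2+1/k^2\big).$$
Since $\theta=\mu e^{-h_1}\le1$, the quantity $\omega^2$ is within a constant factor of $k_0^2\mu/\theta$.

Take $\theta=\theta_0$. If $h_1=1$, then $\omega\le1$. Otherwise, if $\sigma_0^2\le\gamma$, use $\mu\le\sigma_0^2+\theta/k^2$. If $\sigma_0^2>\gamma$, then $e^{h_1/2}\le e^{h_1}/h_1\le1/\theta_0\le e^{2\gamma}$, so $\mu\le h_1\le4\gamma$. In every case $\omega\le CL$, and Theorem 3(a) gives $\bar J_{\min}\le C\theta_0$.

Now take $\theta=\epsilon\theta_0$ with $\epsilon<1/(2e)$. Then $\mu(\gamma)/\theta\ge e^{2\gamma-2}/(2\epsilon)>e^\gamma$. So $h_1>\gamma$ and $\mu\ge\frac12\min\{\sigma_0^2,\gamma\}$. This gives $\omega^2\ge cL^2/\epsilon$. For small $\epsilon$, Theorem 2 rules out cost $\theta$. ∎

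## Appendix D. Proof of Proposition 1

At $\theta=1$ we have $D(h)^2=(1+b^4)e^{-h}$ and $S(h,h)\ge b^2/h$. So $\omega\le1$, and Theorem 3(a) gives $\bar J_{\min}\le C$.

Consider a strategy based on a lattice $\Gamma$. Let $\theta$ be the larger of its cost and $1$. We may assume $\theta\le\ln b$.

Any set of probability at least $3/4$ under $\mathcal N(0,b^4I)$ meets each of its translates by a vector of norm at most $b^2$ in positive measure. Apply this to the states with $\|U_1\|^2\le4\theta$, and then to those with conditional second-stage cost at most $4\theta$. The quantizer commutes with lattice translations almost everywhere, so (7) applies. We obtain two facts.

1. Every point of norm at most $b^2$ is within $4\sqrt\theta$ of $\Gamma$.
2. Every $v\in\Gamma$ with $\|v\|\le b^2$ has first coordinate satisfying $v_1^2\le32\theta e^{\|M_0v\|^2/4}$.

Put $r=\sqrt{\ln b}$. For large $b$, fact 2 gives
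$$v\in\Gamma,\quad\|v\|\le b^2,\quad\|M_0v\|\le r\quad\Longrightarrow\quad|v_1|\le b^{1/4}.\tag{13}$$

For $0\le j\le b^2/(32\sqrt\theta)$, choose $x^{(j)}\in\Gamma$ within $4\sqrt\theta$ of $(16j\sqrt\theta,0,0)$. The images $M_0x^{(j)}$ lie in a planar disk of radius $4b\sqrt\theta$. By fact 2 they are at least $1$ apart. Some disk of diameter $r$ therefore contains at least $cr^2\theta^{-3/2}$ of them.

Suppose three images in this disk span a parallelogram of area at least $1$. Let $v,v'\in\Gamma$ be the corresponding differences, which satisfy (13). Let $x$ be the last $x^{(j)}$. By Cramer's rule, $M_0x$ is a real combination of $M_0v$ and $M_0v'$ with coefficients at most $4br\sqrt\theta$ in absolute value. Round the coefficients and subtract that integer combination of $v,v'$ from $x$. The result $x'\in\Gamma$ has $\|M_0x'\|\le r$ and $x_1'=(\frac12+o(1))b^2$. This contradicts (13).

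So the images in the small disk lie within distance $1$ of a line, and there are at most $Cr$ of them. Hence $r^2\theta^{-3/2}\le Cr$, which gives $\theta\ge c(\ln b)^{1/3}$. ∎

## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[2] S. K. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.

[3] P. Grover, S. Y. Park and A. Sahai, "The finite-dimensional Witsenhausen counterexample," arXiv:1003.0514. Journal version in *IEEE Trans. Automat. Control*, vol. 58, 2013.

[4] P. Grover, A. B. Wagner and A. Sahai, "Information embedding and the triple role of control," arXiv:1306.5018.

[5] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853.

[6] S. Y. Park and A. Sahai, "An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics," arXiv:1308.5044.

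[7] N. C. Martins, "Witsenhausen's counter example holds in the presence of side information," *Proc. IEEE CDC*, 2006.

[8] P. Grover and A. Sahai, "Implicit and explicit communication in decentralized control," arXiv:1010.4854.

[9] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: a deterministic approach," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[10] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 22, 1976.

[11] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inform. Theory*, vol. 9, 1980.

[12] A. El Gamal and E. C. van der Meulen, "A proof of Marton's coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inform. Theory*, vol. 27, 1981.

[13] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

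[14] M. Taherzadeh and A. K. Khandani, "Robust joint source-channel coding for delay-limited applications," arXiv:0805.4023.

[15] M. Kleiner and B. Rimoldi, "Asymptotically optimal joint source-channel coding with minimal delay," arXiv:0904.1281.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.
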